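# A Minimum-Principle Proof of Convergence for Probabilistic Swarm Guidance using Inhomogeneous Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main convergence theorem for the PSG–IMC swarm guidance algorithm of Bandyopadhyay, Chung, and Hadaegh. The theorem states that an agent's predicted distribution converges to the desired formation from every initial condition. As in the original analysis, the motion constraints are symmetric and connected, the costs are bounded, the feedback gain stays above the stopping threshold, and the sequence of feedback estimates is treated as given. The proof selects one extremal limit point of the predicted distributions and takes one step backward in time. It needs no estimate on matrix products, no contraction inequality, and no result from the theory of Markov chains. It does not give a convergence rate.

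*Index Terms:* swarm guidance, inhomogeneous Markov chains, strong ergodicity, minimum principle.

## I. Introduction

A large swarm can be steered into a formation by dividing space into bins and letting each agent move between bins at random. In the Probabilistic Swarm Guidance using Inhomogeneous Markov Chains (PSG–IMC) algorithm [1], each agent rebuilds its transition matrix at every time instant from an estimate of the swarm distribution. A convergence proof must therefore deal with three features:

- The matrices, and even the graph of allowed moves, change with time.
- Moves are local, so one step need not reduce the $\ell_1$ error.
- A correction term holds agents in underfilled bins, so the desired formation need not be stationary for the matrices actually used.

In this paper, we handle all three with one extremal argument.

### A. Literature Review

For guidance by a homogeneous chain [2], convergence follows from the Perron–Frobenius theorem. The corresponding result for PSG–IMC is [1, Theorem 4]. Its proof shows that the forward matrix products are primitive and then invokes three results of Seneta [3, pp. 149–150]. These derive strong ergodicity from asymptotic homogeneity and identify the limit. Jang, Shin, and Tsourdos [4, Theorem 1] follow the same route for a variant with local feedback.

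Two standard methods can replace those citations. The first, associated with Doeblin and Hajnal [5], bounds the entries of a block of consecutive matrices from below and deduces that each block is a contraction. Recent accounts include [6] and [7]. The second uses a weighted variance or a singular value [8], [9], and requires a one-step inequality with a gap that is uniform in time. In both methods, one must then propagate the errors caused by the correction term through the contraction estimate.

The ingredients of our proof are classical. Tracking extreme entries under averaging goes back to Markov (see [10]). The minimum ratio of two vectors is the device of Wielandt's proof of the Perron–Frobenius theorem [11]. That theory also supplies the observation that an irreducible matrix with positive diagonal reduces the number of zeros of a nonzero nonnegative vector that has any. Arguing on the set of limit points is the idea of LaSalle's invariance principle [12]. Related qualitative arguments are used for consensus in [13] and for products of paracontracting matrices in [14]. Our contribution is the way these ideas are combined for the present theorem.

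### B. Main Contributions

We prove [1, Theorem 4], including strong ergodicity, under the hypotheses described in the abstract. We look for the smallest ratio of actual to desired mass over all limit points, and choose a limit point that attains this ratio in as many bins as possible. One backward step shows that it attains the ratio in every bin, which forces convergence. This replaces the block or variance estimate, the uniform contraction, and the error recursion. The correction term simply disappears in the limit. We use no lemma of [1], and the only analytic tool is compactness in finite dimensions.

The main text assumes that the bound on the estimation error is not vacuous and that agents eventually stop joining the swarm. The Appendix removes both conditions. The quantitative bounds in [1, Theorems 5 and 6] are separate statements, which we do not reprove.

Section II recalls the algorithm, and Section III extracts the facts about it that we need. Section IV contains the convergence proof, and Section V concludes.

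### C. Notations

Probability vectors are row vectors, $\mathbf 1$ is the column of ones, and inequalities between matrices hold entrywise. A nonnegative matrix is irreducible if the directed graph of its positive entries is strongly connected. We fix an arbitrary agent and omit its index. Results of [1] are numbered as in the arXiv version.

## II. Preliminaries and Problem Statement

This section restates the model of [1].

**Definition 1** *(Desired Formation).* There are $n_{\rm bin}$ bins, and the desired formation $\Theta$ is a probability vector on them. The bins $1,\dots,n$, where $\Theta$ is positive, are *recurrent*. The others are *transient*. Let $\theta=\min_{i\le n}\Theta[i]$. A bar denotes the restriction of a vector or matrix to the recurrent bins. □

**Assumption 1** *(Motion Constraints and Costs).* The moves allowed at time $k$ are given by a symmetric $0$–$1$ matrix $A_k$ with unit diagonal. Both $A_k$ and $\bar A_k$ are irreducible. The costs satisfy $C_k[i,i]=0$ and $C_k[i,\ell]>0$ for $i\ne\ell$. The numbers $C_{k,\max}=\max_{i,\ell}C_k[i,\ell]$ are bounded by a constant $C_{\max}$. □

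**Definition 2** *(Feedback Gain).* The agent holds a probability vector $\mu_k$ that estimates the empirical distribution $\mu_k^\star$ of the swarm. Its gain $\xi_k\in[0,1]$ is the Hellinger distance between $\mu_k$ and $\Theta$, that is,
$$
\xi_k^2=1-\sum_{i\le n}\sqrt{\Theta[i]\,\mu_k[i]}. \tag{1}
$$
□

**Assumption 2** *(Minimum Gain).* For all $k$, we have $\xi_k\ge\xi_{\rm des}$, where $\xi_{\rm des}>0$ is the stopping threshold. This is [1, Assumption 6]. □

**Assumption 3** *(Estimates).* No agent joins the swarm after some finite time, and $\|\mu_k-\mu_k^\star\|_1\le\epsilon_{\rm est}$ for all $k$, where $\epsilon_{\rm est}<2$. □

Any two probability vectors are within distance $2$, so the last restriction only excludes a vacuous error bound. Assumption 3 makes explicit the step in [1] where $\xi_k<1$ is inferred from the fact that all agents are in recurrent bins. It is removed in the Appendix.

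### A. Outline of the PSG–IMC Algorithm

Fix $\varepsilon_M\in(0,1]$ and $\varepsilon_C,\tau,\beta>0$. The algorithm [1, Methods 1 and 2] has two rules.

*Transient bins.* If some recurrent bin can be reached in one allowed move, the agent moves to such a bin, chosen uniformly. Otherwise its bin is called *trapping*, and it follows a precomputed quickest route out of the trapping bins.

*Recurrent bins.* Call an off-diagonal position $(i,\ell)$ *free* if $A_k[i,\ell]=1$ and $\Theta[\ell]>0$. The agent chooses $M_k$ to minimize $\sum_{i,\ell}C_k[i,\ell]M_k[i,\ell]$ among matrices that vanish at all other off-diagonal positions and satisfy
$$
M_k\mathbf 1=\mathbf 1,\qquad \Theta M_k=\Theta,\qquad 1-\xi_k\le M_k[i,i]\le 1, \tag{2}
$$
$$
\varepsilon_M\xi_k\Theta[\ell]\Bigl(1-\frac{C_k[i,\ell]}{C_{k,\max}+\varepsilon_C}\Bigr)\le M_k[i,\ell]\le\frac{\xi_k}{\varepsilon_M}\quad\text{for free }(i,\ell). \tag{3}
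$$
It then moves according to
$$
P_k=M_k+D_k(I-M_k). \tag{4}
$$
Here $D_k$ is diagonal, with $D_k[i,i]=e^{-\tau k}e^{\beta(d_i-|d_i|)}$ and $d_i=\Theta[i]-\mu_k[i]$. In particular, $0\le D_k[i,i]\le e^{-\tau k}$.

The constraints are feasible. Put $\xi_k\Theta[\ell]$ at each free position and complete the rows on the diagonal. The bounds are immediate, and $\Theta M_k=\Theta$ holds because $\Theta[i]M_k[i,\ell]$ is symmetric in $i$ and $\ell$. When $C_k$ is symmetric, the same check applies with the lower bounds of (3) at the free positions. That choice is then optimal, and it is the closed form used in [1].

### B. Problem Statement

For a given sequence of estimates, the two rules define an inhomogeneous Markov chain on the bins. Its distribution $x_k$ at time $k$ is the agent's *predicted distribution*. We must show that $x_k\to\Theta$. As in the proof in [1], the matrices are regarded as given when $x_k$ is propagated. The result thus holds for every admissible sequence of estimates, however it was produced (see Remark 2).

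## III. Properties of the Feedback-based Markov Matrix

In this section, we read off two facts from the construction.

**Lemma 1.** *Under Assumptions 1 and 2, an agent reaches the recurrent bins within $n_{\rm bin}-n$ moves and never leaves them.*

**Proof.** Each $A_k$ is irreducible with unit diagonal. Hence the set of bins reachable from the starting bin grows with every move until it contains all bins. After $n_{\rm bin}-n$ moves it contains a recurrent bin. Any route from a transient bin passes through a non-trapping transient bin just before it first reaches a recurrent one. The rule for transient bins therefore follows a quickest route to the recurrent bins. By (4) and the definition of free positions, $P_k$ allows no move from a recurrent bin to a transient bin. ∎

Consequently, $\bar M_k$ and $\bar P_k$ are stochastic, and (2) and (4) give
$$
\bar\Theta\bar M_k=\bar\Theta,\qquad \bar P_k-\bar M_k\to0. \tag{5}
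$$
Let $T$ be the time at which the agent joins plus $n_{\rm bin}-n$. For $k\ge T$, the vector $x_k$ vanishes on the transient bins and $\bar x_{k+1}=\bar x_k\bar P_k$.

**Lemma 2.** *Under Assumptions 1–3, there is a constant $\gamma>0$ such that $\bar M_k\ge\gamma\bar A_k$ for all large $k$.*

**Proof.** By (3), the off-diagonal entries of $\bar M_k$ allowed by $\bar A_k$ satisfy
$$
M_k[i,\ell]\ge\frac{\varepsilon_M\,\xi_{\rm des}\,\theta\,\varepsilon_C}{C_{\max}+\varepsilon_C}>0. \tag{6}
$$
For large $k$, all agents are in recurrent bins by Lemma 1, so $\mu_k$ gives those bins mass at least $1-\epsilon_{\rm est}/2$. Using (2), (1), and $\sqrt t\ge t$ on $[0,1]$, we get
$$
M_k[i,i]\ge1-\xi_k\ge\frac{1-\xi_k^2}{2}\ge\frac\theta2\Bigl(1-\frac{\epsilon_{\rm est}}2\Bigr)>0 .
$$
Take $\gamma$ to be the smaller of the two constants. ∎

## IV. Main Result: Convergence Analysis

We now prove [1, Theorem 4].

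**Theorem 1** *(Convergence of IMC).* *Under Assumptions 1–3, the predicted distribution of every agent satisfies $x_k\to\Theta$, whatever its initial value. Moreover, $\bar P_s\bar P_{s+1}\cdots\bar P_k\to\mathbf 1\bar\Theta$ as $k\to\infty$, for every $s\ge T$.*

**Proof.** Let $v_k\in\mathbb R^n$, $k\ge s$, be probability vectors with $v_{k+1}=v_k\bar P_k$. It suffices to show that $v_k\to\bar\Theta$. The first claim then follows with $v_T=\bar x_T$, and the second with $v_s$ a unit vector.

Let $L$ be the nonempty compact set of limit points of $(v_k)$. Define
$$
c=\min_{y\in L}\ \min_{i\le n}\frac{y[i]}{\Theta[i]},\qquad Z(y)=\{i\le n:\ y[i]=c\,\Theta[i]\}.
$$
Choose $y\in L$ for which $Z(y)$ has the most elements. Since the minimum is attained, $Z(y)$ is nonempty.

Take a sequence of times $k$ along which $v_{k+1}\to y$. After passing to a subsequence, we also have $v_k\to z\in L$, $\bar M_k\to M$, and $\bar A_k$ equal to a fixed matrix $A$. By (5) and Lemma 2, we have $y=zM$, $\bar\Theta=\bar\Theta M$, and $M\ge\gamma A$. In particular,
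$$
y[\ell]-c\,\Theta[\ell]=\sum_{i\le n}\bigl(z[i]-c\,\Theta[i]\bigr)M[i,\ell].
$$
Every term on the right is nonnegative, so
$$
\ell\in Z(y)\ \text{ and }\ M[i,\ell]>0\quad\Longrightarrow\quad i\in Z(z). \tag{7}
$$

Taking $i=\ell$ gives $Z(y)\subseteq Z(z)$, and hence $Z(y)=Z(z)$ by the choice of $y$. Now (7) says that no edge of $A$ enters $Z(y)$ from outside. Since $A$ is irreducible, $Z(y)$ contains every recurrent bin.

Thus $y=c\,\bar\Theta$, and summing the entries gives $c=1$. Every element of $L$ is therefore a probability vector that dominates $\bar\Theta$, and so equals $\bar\Theta$. A bounded sequence with a single limit point converges to it. ∎

**Remark 1** *(What the Proof Uses).* The argument uses only (5), Lemma 2, and the fact that each $\bar A_k$ is irreducible with unit diagonal. The matrices $M_k$ need not be optimal or reversible, and $D_k$ may tend to zero arbitrarily slowly. □

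**Remark 2** *(Meaning of $x_k$).* If the estimates are random and correlated with the agent's own position, its unconditional distribution need not obey the recursion for $x_k$. The theorem, here and in [1], must be read as a statement about that recursion.

To see why, take two connected bins with unit costs and $\Theta=(\frac12,\frac12)$. Let the estimate be $(0.9,0.1)$ whenever the agent is in bin 1 and $(0.6,0.4)$ whenever it is in bin 2. The corresponding gains satisfy $a>b>0$, and Assumptions 1–3 hold with $\xi_{\rm des}=b$ and $\epsilon_{\rm est}=1.8$. The probabilities of leaving the two bins tend to positive limits in the ratio $a:b$. The unconditional distribution therefore tends to $(b,a)/(a+b)\ne\Theta$. □

## V. Conclusion

We have proved the convergence theorem for the PSG–IMC algorithm by applying a minimum principle to the limit points of the predicted distribution. Once the elementary bounds on the matrix entries are recorded, the proof consists of one extremal choice and one linear identity. Contraction methods remain the appropriate tool when an explicit rate is wanted.

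## Appendix

Here we cover vacuous error bounds and swarms that gain agents forever. In these cases $\xi_k$ may approach $1$, so (2) no longer bounds the diagonal away from zero. Optimality of $M_k$ supplies a substitute.

**Theorem 2.** *The conclusions of Theorem 1 hold under Assumptions 1 and 2 alone.*

**Proof.** Lemma 1, (5), and (6) do not use Assumption 3. We first show that each $\bar M_k$ has a diagonal entry of size at least $\theta$.

Call a free entry of $\bar M_k$ *slack* if it exceeds its lower bound in (3). If every column of $\bar M_k$ had a slack entry, the slack positions would contain a directed simple cycle. For each position $(i,\ell)$ on this cycle, transfer the amount $\delta/\Theta[i]$ from $M_k[i,\ell]$ to $M_k[i,i]$. For small $\delta>0$, this preserves (2) and (3) and lowers the cost, a contradiction.

Some column $\ell\le n$ therefore has no slack entry, so $M_k[i,\ell]\le\Theta[\ell]$ for all recurrent $i\ne\ell$. Stationarity gives
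$$
\Theta[\ell]\le\Theta[\ell]\,M_k[\ell,\ell]+(1-\Theta[\ell])\,\Theta[\ell],
$$
and hence $M_k[\ell,\ell]\ge\Theta[\ell]\ge\theta$.

Now repeat the proof of Theorem 1, choosing $y$ to maximize the mass $\Theta(Z(y))=\sum_{i\in Z(y)}\Theta[i]$. The derivation of (7) is unchanged. By (7), stationarity, and the choice of $y$,
$$
\Theta(Z(y))=\sum_{i\in Z(z)}\Theta[i]\sum_{\ell\in Z(y)}M[i,\ell]\le\Theta(Z(z))\le\Theta(Z(y)).
$$
Equality holds throughout, so
$$
i\in Z(z)\ \text{ and }\ M[i,\ell]>0\quad\Longrightarrow\quad \ell\in Z(y). \tag{8}
$$

The limit $M$ has trace at least $\theta$. Let $G$ be the undirected graph formed by the off-diagonal edges of $A$ and one loop at which $M$ is positive. By (6), $M$ is positive in both directions along every edge of $G$. By (7) and (8), every two-step walk in $G$ that starts in $Z(y)$ ends in $Z(y)$. Since $G$ is connected and has a loop, any two vertices are joined by a walk of even length. Thus $Z(y)$ contains every recurrent bin, and the proof ends as before. ∎
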